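# Tight Approximation Results for Bayesian Network Structure Learning on Almost Acyclic Super-Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed super-structure of an instance of score-based Bayesian network structure learning records which nodes can be parents of which. Ordyniak and Szeider showed that an optimal network is easy to find if this digraph is acyclic, and NP-hard to find if it becomes acyclic after deleting one node. We ask how much of the optimal score can still be secured in polynomial time as the directed super-structure moves away from being acyclic.

*Results:* If deleting $k$ nodes makes the directed super-structure acyclic, then the best polynomial-time approximation ratio is exactly $2-1/(k+1)$, unless P = NP. This ratio is attained in uniform polynomial time. For directed pathwidth $w$, and for cycle rank $w$, the approximation threshold is exactly $1+w/2$. If parent sets have bounded size, then there is a polynomial-time approximation scheme for bounded directed pathwidth and a quasi-polynomial one for bounded directed treewidth.

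## 1. Introduction

In score-based Bayesian Network Structure Learning (BNSL), every node has a list of candidate parent sets with scores. The task is to select one set per node so that the resulting digraph is acyclic and the total score is maximum. The problem is NP-hard (Chickering, 1996).

Ordyniak and Szeider (2013) introduced the *directed super-structure*, which has an arc from $u$ to $v$ whenever $u$ occurs in a candidate parent set of $v$. If it is acyclic, then every node can take its best set. They showed that this tractability is fragile: BNSL is NP-hard even if a single node meets all cycles. Such digraphs have cycle rank, directed pathwidth and directed treewidth at most 1. Hence none of these measures, by itself, helps with exact learning.

NP-hardness does not tell us how much score is at stake, and it does not distinguish one feedback node from a hundred. We therefore ask: *what is the best polynomial-time approximation ratio for BNSL, as a function of the distance of the directed super-structure from acyclicity?* We answer this question exactly for three standard measures of that distance.

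### 1.1 Results

The *threshold* of a class of instances is the infimum of the approximation ratios achievable on it in polynomial time. All lower bounds assume P ≠ NP.

#### 1.1.1 Few Feedback Nodes

Suppose that deleting $k$ nodes makes the directed super-structure acyclic. Ratio 2 is easy: optimize either the $k$ nodes or all the others. We determine how far this can be improved.

(1) Ratio $2-1/(k+1)$ can be achieved in uniform polynomial time, i.e., with an exponent independent of $k$.

(2) For every fixed $k\ge1$, no smaller ratio can be achieved in polynomial time.

Thus the thresholds for $k=0,1,2,3,\dots$ are $1,\frac32,\frac53,\frac74,\dots$.

#### 1.1.2 Directed Width Measures

A digraph of directed pathwidth $w$ may have arbitrarily many disjoint cycles. Its nodes can be split into $w+1$ acyclic sets, which gives ratio $w+1$. The threshold is about half of this.

(3) For fixed $w$ and $\varepsilon>0$, ratio $1+w/2+\varepsilon$ can be achieved in polynomial time for directed pathwidth $w$, and ratio $1+w/2$ for cycle rank $w$.

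(4) For either measure and every $w\geq 1$, no ratio below $1+w/2$ can be achieved in polynomial time.

#### 1.1.3 Small Parent Sets

Our hard instances have large parent sets, and this cannot be avoided.

(5) If parent sets have bounded size, then BNSL has a polynomial-time approximation scheme for bounded directed pathwidth. It has a quasi-polynomial-time approximation scheme for bounded directed treewidth.

The NP-hard instances of Ordyniak and Szeider are covered by (5), so the polynomial-time scheme cannot be replaced by an exact algorithm. Figure 1 gives a summary.

| Directed super-structure | Threshold | Threshold for bounded parent sets |
|---|---|---|
| $k$ feedback nodes | $2-\frac1{k+1}$ (Theorems 1, 3) | 1 (Theorem 4) |
| cycle rank $w$ | $1+\frac w2$ (Theorems 2, 3) | 1 (Theorem 4) |
| directed pathwidth $w$ | $1+\frac w2$ (Theorems 2, 3) | 1 (Theorem 4) |

Figure 1: Approximation thresholds for fixed $k$ and $w$.

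### 1.2 Related Work

#### 1.2.1 Exact and Approximate BNSL

The closest work is Section 8 of Ordyniak and Szeider (2013), described above. Ganian and Korchemna (2021) classified exact BNSL for many parameters of the undirected super-structure.

Ziegler (2008) gave an approximation algorithm whose ratio is linear in the maximum size of a parent set. Kundu, Parviainen, and Saurabh (2024) traded exponential running time against the ratio. Harviainen, Sommer, and Sorge (2026) studied the approximability of polytree learning. These approximation results do not exploit the directed super-structure, and we know of no earlier ones that do.

#### 1.2.2 Techniques

Our reduction uses the layered form of Label Cover due to Dinur, Guruswami, Khot, and Regev (2005), and a hypercube gadget of the kind used by Feige (1998). Lemma 1 is a shifting argument in the style of Baker (1994); for related statements on graphs of bounded degree and treewidth, see Dvořák and Sereni (2020). Lemma 5 uses ball growing (Awerbuch, 1985).

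### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 prove results (1) and (3). Section 5 proves (2) and (4), and Section 6 proves (5). Section 7 lists open questions. Two claims are proved in the appendix.

## 2. Preliminaries

### 2.1 Digraphs

A *feedback set* of a digraph is a set of nodes meeting all directed cycles. A *source* is a node without parents.

An *interval model* assigns a closed real interval $I(v)$ to each node $v$, with all endpoints distinct, such that for no arc $(u,v)$ does $I(v)$ lie entirely to the left of $I(u)$. We identify nodes with their intervals. The *ply* is the largest number of intervals with a common point. The *directed pathwidth* is the minimum ply minus 1. This restates the usual definition by a sequence of bags.

Two intervals *cross* if they intersect and neither contains the other. The *crossing components* of a model are the connected components of this relation.

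The *cycle rank* of an acyclic digraph is 0. For a strongly connected digraph $G$ with a cycle, it is 1 plus the minimum cycle rank of $G-v$ over all nodes $v$. In general it is the maximum over the strong components.

A digraph of cycle rank $w$ has a model of ply at most $w+1$ without crossings. To obtain it, place the strong components side by side in topological order, and in each let the deleted node enclose a model of the rest. For fixed $w$, trying all choices finds such a model in polynomial time.

We use the following known results. Part (c) is all that we need about directed treewidth.

**Proposition 1.**

*(a) A feedback set of size at most $k$ in an $n$-node digraph, if one exists, can be found in time $4^kk!\,n^{O(1)}$ (Chen, Liu, Lu, O'Sullivan, & Razgon, 2008).*

*(b) For fixed $w$, an interval model of ply at most $w+1$, if one exists, can be found in polynomial time (Tamaki, 2011).*

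*(c) In a digraph of directed treewidth at most $w$, every $n$-node subgraph has a set of at most $w+1$ nodes whose deletion leaves only strong components with at most $n/2$ nodes.*

Part (c) holds because otherwise the large components would define a haven of order $w+2$, which forces directed treewidth at least $w+1$ (Johnson, Robertson, Seymour, & Thomas, 2001).

### 2.2 Bayesian Network Structure Learning

We use the model of Ordyniak and Szeider (2013). A *local score function* $f$ on a set $N$ assigns a non-negative rational $f(v,P)$ to each $v\in N$ and $P\subseteq N\setminus\{v\}$. The input lists $N$ and the non-zero values, and $|f|$ denotes its size. The *potential parent sets* of $v$ are $\emptyset$ and the sets $P$ with $f(v,P)>0$. The *directed super-structure* $S_f^\rightarrow$ has an arc $(u,v)$ if $u$ lies in a potential parent set of $v$.

For a dag $D$ on $N$ with parent sets $\mathrm P_D(v)$, and for $U\subseteq N$, put
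$$f(D,U)=\sum_{v\in U}f(v,\mathrm P_D(v)),\qquad f(D)=f(D,N).$$
Let $\mathrm{opt}(f)$ be the maximum of $f(D)$. A *network* is a dag that uses only potential parent sets. Some network is optimal, since a node with score 0 can be made a source. An algorithm has *ratio* $\rho$ if it always returns a network of score at least $\mathrm{opt}(f)/\rho$.

For disjoint $U,F\subseteq N$ we define a local score function on $U$ by
$$f[U,F](v,Q)=\max\{f(v,P):P\cap U=Q,\ P\cap F=\emptyset\},$$
and write $f[U]$ if $F=\emptyset$. Thus parents in $F$ are forbidden, and all other parents outside $U$ are freely available. This instance is no larger than $f$, and its directed super-structure is a subgraph of $S_f^\rightarrow[U]$.

We *lift* a network for $f[U,F]$ by giving each $v\in U$ a potential parent set that attains the maximum. This preserves the scores and the arcs inside $U$. Conversely, if no node of $U$ has a parent in $F$ in a dag $D$, then
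$$\mathrm{opt}(f[U,F])\ge f(D,U).\tag{$*$}$$

Suppose that $N$ is partitioned so that every cycle of $S_f^\rightarrow$ lies in one part. Then the parts can be *treated separately*: lifts of networks for the parts form a network, and by $(*)$ a ratio achieved on every part is achieved on the whole.

## 3. An Algorithm for Few Feedback Nodes

**Theorem 1.** *If $S_f^\rightarrow$ has a feedback set of size $k$, then a network of score at least $\frac{k+1}{2k+1}\mathrm{opt}(f)$ can be found in time $4^kk!\,|f|^{O(1)}$.*

Informally, we insert the acyclic part into one of the $k+1$ gaps between the feedback nodes, or we give up the feedback nodes altogether. Trying all combinations of parent sets for the feedback nodes would take non-uniform time. Instead, each feedback node chooses independently and pays a price for the damage that its choice may cause.

*Proof.* Compute a feedback set $H$ of size $k$ by Proposition 1(a), and let $R=N\setminus H$. We carry out the following for every ordering $s_1,\dots,s_k$ of $H$ and return the best network found.

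For $0\le i\le k$, call a parent set *$i$-legal* if it contains none of $s_{i+1},\dots,s_k$. For $v\in R$, let $g_i(v)$ be the largest score of an $i$-legal potential parent set of $v$. Then $g_0(v)\le\dots\le g_k(v)$. Put $G=\sum_{v\in R}g_k(v)$. The *price* of a set $P$ for $s_j$ is
$$\lambda_j(P)=\sum_{v\in P\cap R}\bigl(g_k(v)-g_{j-1}(v)\bigr).$$
Let $P_j$ maximize $(k+1)f(s_j,P)-\lambda_j(P)$ over the $(j-1)$-legal potential parent sets $P$ of $s_j$.

For $0\le i\le k$, let $W_i=R\cap(P_1\cup\dots\cup P_i)$ and define $D_i$ as follows.

- Every $s_j$ has the parent set $P_j$.
- The nodes of $W_i$ are sources.
- Every node of $R\setminus W_i$ has a best $i$-legal potential parent set.

The digraph $D_i$ is acyclic. Indeed, all its arcs point forward if we list $W_i$, then $s_1,\dots,s_i$, then $R\setminus W_i$ in a topological order of $S_f^\rightarrow[R]$, and then $s_{i+1},\dots,s_k$.

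In one further network $D'$, the nodes of $H$ are sources and every node of $R$ has a best potential parent set. Then $f(D')\ge G$.

Consider $v\in R$. If $v$ lies in no $P_j$, then it scores $g_k(v)$ in $D_k$. Otherwise let $j$ be minimum with $v\in P_j$. Then $v$ scores $g_{j-1}(v)$ in $D_{j-1}$, which is $g_k(v)$ minus its contribution to $\lambda_j(P_j)$. All scores and all contributions to prices are non-negative, so
$$\sum_{i=0}^kf(D_i)\ \ge\ G+\sum_{j=1}^k\bigl((k+1)f(s_j,P_j)-\lambda_j(P_j)\bigr).$$

Let $D^*$ be an optimal network, and consider an ordering of $H$ induced by a topological order of $D^*$. Put $A=f(D^*,H)$ and $B=f(D^*,R)\le G$. The set $P_j^*=\mathrm P_{D^*}(s_j)$ is $(j-1)$-legal. Every $v\in P_j^*\cap R$ precedes $s_j$ and therefore scores at most $g_{j-1}(v)$ in $D^*$. Hence
$$\lambda_j(P_j^*)\le\sum_{v\in R}\bigl(g_k(v)-f(v,\mathrm P_{D^*}(v))\bigr)=G-B.$$
By the choice of the sets $P_j$,
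$$k\,f(D')+\sum_{i=0}^kf(D_i)\ \ge\ kG+G+(k+1)A-k(G-B)\ \ge\ (k+1)(A+B).$$
The left side is at most $2k+1$ times the best score found, and $A+B=\mathrm{opt}(f)$. □

## 4. An Algorithm for Bounded Directed Pathwidth

**Theorem 2.** *Fix $w\ge0$ and $\varepsilon>0$. BNSL can be approximated in polynomial time with ratio $1+w/2+\varepsilon$ if $S_f^\rightarrow$ has directed pathwidth at most $w$, and with ratio $1+w/2$ if $S_f^\rightarrow$ has cycle rank at most $w$.*

We first give up a small part of the score to make all crossing components small. We then remove these components from the outside in, paying $1/2$ for each unit of ply.

**Lemma 1.** *For all $p\ge0$ and $q\ge2$ there is an integer $b\ge1$ with the following property. The intervals of a model of ply at most $p$ can be partitioned in polynomial time into sets $X_1,\dots,X_q$ such that deleting any one $X_i$ leaves crossing components of size at most $b$.*

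*Proof.* We use induction on $p$. For $p=0$ take $b=1$.

For $p\geq1$, compute greedily a smallest subfamily $Z$ with the same union as the whole family. No member of $Z$ contains another, so we can list them from left to right as $z_1,z_2,\dots$. The members of $Z$ that meet a given connected subset of the line are consecutive. An interval $I$ of the model meets at most three of them, since if it met $z_i$ and $z_{i+3}$ it could replace $z_{i+1}$ and $z_{i+2}$.

The intervals outside $Z$ have ply at most $p-1$. Partition them by induction, with bound $b'$. Cut the list $z_1,z_2,\dots$ into runs of $3b'$ members (the last may be shorter), and distribute the runs cyclically over the $q$ parts.

Now delete one part. A crossing component of the remaining intervals outside $Z$ has a connected union, so it meets at most $3b'$ consecutive members of $Z$. Neither such a component nor a single member of $Z$ can therefore meet members on both sides of a deleted run. Thus a crossing component of all remaining intervals contains at most $3b'q$ members of $Z$.

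Each of these members crosses at most $2p$ intervals, because a crossing interval contains one of its endpoints. Hence $b=3b'q(1+2pb')$ suffices. □

**Lemma 2.** *Suppose that the union of the intervals of a model is connected. Let $K$ be the crossing component of the interval with the leftmost endpoint. Then no interval outside $K$ contains an endpoint of a member of $K$, and $K$ covers the whole union.*

*Proof.* Suppose that $v\notin K$ contains an endpoint of $z\in K$. The two do not cross, so $v$ contains $z$. Every interval that crosses $z$ has an endpoint in $z$, so $v$ contains that interval too. Continuing, $v$ contains all of $K$, which contradicts the choice of $K$.

The union of $K$ is an interval whose endpoints lie in no interval outside $K$. By connectedness, it is the whole union. □

**Lemma 3.** *Given a model of $S_f^\rightarrow$ with ply at most $p$, where $p\ge1$, and with crossing components of size at most $b$, ratio $(p+1)/2$ can be achieved in time $|f|^{O(bp)}$.*

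*Proof.* We use induction on $p$. If $p=1$, then $S_f^\rightarrow$ is acyclic and every node takes a best potential parent set. Let $p\ge2$. The connected components of the union of the intervals can be treated separately, so assume that there is only one. Take $K$ as in Lemma 2.

A *cell* is an open interval between two consecutive endpoints of members of $K$. Every node outside $K$ lies in one cell; let $N_J$ be the set of such nodes in cell $J$. Arcs between different cells point to the right.

A cell is *thin* if exactly one member of $K$ covers it. That member is its *guard* $z_J$. All other cells are *thick*. The ply of $N_J$ is at most $p-1$ for a thin cell and at most $p-2$ for a thick cell. Recursion therefore gives ratio $p/2$ in thin cells and ratio $(p-1)/2$ in thick cells. (For $p=2$, thick cells contain no nodes.)

We try every linear order $\prec$ on $K$, and every choice of potential parent sets $P_x$ for $x\in K$ such that all members of $P_x\cap K$ precede $x$. For each choice we build three digraphs.

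- In $D_0$, the nodes of $K$ are sources. For every cell $J$ we solve $f[N_J]$ recursively and lift.
- In $D_1$, each $x\in K$ has the parent set $P_x$. For every thin cell $J$ we solve $f[N_J,\{x\in K:x\succeq z_J\}]$ recursively and lift. All other nodes are sources.
- In $D_2$, each $x\in K$ has the parent set $P_x$. For every thin cell $J$ we put $U_J=N_J\setminus\bigcup_{x\preceq z_J}P_x$, solve $f[U_J]$ recursively and lift. All other nodes are sources.

We return the best digraph found. The following claim is proved in the appendix.

**Claim 1.** *$D_0$, $D_1$ and $D_2$ are acyclic.*

Fix an optimal network $D^*$ with a topological order, and consider the choice of $\prec$ and of the sets $P_x$ that agrees with them. A node in a thin cell is *early* if it precedes the guard in this topological order, and *late* otherwise. Write $\mathrm{opt}(f)=A+B_1+B_2+B_3$, where the terms are the scores in $D^*$ of $K$, the early nodes, the late nodes and the nodes in thick cells.

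An early node in $J$ has no parent $x\in K$ with $x\succeq z_J$. So for $D_1$ we may apply $(*)$ to $D^*$ after making the late nodes sources. A late node in $J$ is not a parent of any $x\preceq z_J$, so it lies in $U_J$. Thus $(*)$ and the induction hypothesis give
$$f(D_0)\ge\frac{2(B_1+B_2)}p+\frac{2B_3}{p-1},\qquad f(D_1)\ge A+\frac{2B_1}p,\qquad f(D_2)\ge A+\frac{2B_2}p.$$
Consequently,
$$(p-1)f(D_0)+f(D_1)+f(D_2)\ge2\,\mathrm{opt}(f),$$
and one of the three networks has score at least $2\,\mathrm{opt}(f)/(p+1)$.

Each call makes $|f|^{O(b)}$ recursive calls, and the recursion has depth at most $p$. □

*Proof of Theorem 2.* For cycle rank $w$, apply Lemma 3 with $p=w+1$ and $b=1$ to the model from Section 2.1.

For directed pathwidth $w$, compute a model by Proposition 1(b) and apply Lemma 1. For each $i$, make the nodes of $X_i$ sources, apply Lemma 3 to $f[N\setminus X_i]$, and lift. Some $X_i$ carries at most a $1/q$ fraction of the score of an optimal network. By $(*)$, the best of the $q$ results has ratio at most $(1+w/2)\,q/(q-1)$. Choose $q$ to be a sufficiently large constant. □

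## 5. Hardness Results

**Theorem 3.** *Fix $k,w\ge1$ and $\varepsilon>0$. Unless* P = NP, *no polynomial-time algorithm for BNSL has*

*(a) ratio $2-\frac1{k+1}-\varepsilon$ on instances where $S_f^\rightarrow$ has a feedback set of size $k$, or*

*(b) ratio $1+\frac w2-\varepsilon$ on instances where $S_f^\rightarrow$ has cycle rank, and hence directed pathwidth, at most $w$.*

*This holds even if $f(v,\emptyset)=0$ for all nodes $v$.*

Both parts follow from one lemma. Call a class $\mathcal C$ of digraphs *$\rho$-hard* if a polynomial-time algorithm maps each CNF formula $\phi$ to a local score function $f$ with $S_f^\rightarrow\in\mathcal C$ such that

- $\mathrm{opt}(f)\ge\rho$ if $\phi$ is satisfiable, and
- $\mathrm{opt}(f)\le1$ otherwise.

On such a class, any ratio below $\rho$ would decide satisfiability.

Let $\mathcal C\oplus k$ be the class of digraphs with the following property: after deleting $k$ nodes, the rest splits into a sequence of parts, each inducing a member of $\mathcal C$, with all arcs between parts pointing forward.

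**Lemma 4.** *Let $k\ge1$, $\rho\geq1$ and $\varepsilon>0$. If $\mathcal C$ is $\rho$-hard, then $\mathcal C\oplus k$ is $\bigl(\rho+\frac k{k+1}-\varepsilon\bigr)$-hard.*

Informally, we build $k+1$ layers of copies of the given instance, separated by $k$ hubs. In order to score, a node needs a small portion of every later layer among its parents. If $\phi$ is satisfiable, all nodes can agree on one small portion to sacrifice. Otherwise, each layer that scores, beyond the first, costs a hub.

A *Label Cover* instance is a bipartite graph $(U,V,E)$ without isolated vertices, together with maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\ell:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$.

**Proposition 2** (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998)**.** *For every $\delta>0$ there are a finite set $\Sigma$ and a polynomial-time reduction from CNF formulas $\phi$ to Label Cover instances over $\Sigma$ with the following properties. If $\phi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.*

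*Proof of Lemma 4.* Let $q\ge2$ be a large integer constant and let $\delta=1/(k^2q^3)$. From $\phi$ we compute both the Label Cover instance of Proposition 2 and the score function $f_0$, on a node set $N_0$, given by the $\rho$-hardness of $\mathcal C$.

*Layers.* A *chain* is a tuple $e=(e_1,\dots,e_k)\in E^k$, where $e_t=(u_t,v_t)$. All probabilities refer to a uniformly random chain. For $0\le i\le k$, let $T_i=V^i\times U^{k-i}$ and
$$x_i(e)=(v_1,\dots,v_i,u_{i+1},\dots,u_k)\in T_i.$$
For $x\in T_i$, put $\mu(x)=\Pr[x_i(e)=x]>0$. The elements of $\Lambda=\Sigma^k$ are called *labels*. For $i<j$, let $\pi^e_{ij}:\Lambda\to\Lambda$ apply $\pi_{e_t}$ to coordinate $t$ for each $i<t\le j$, and leave the other coordinates unchanged.

*Sites.* A *site* of layer $i$ is a pair $\sigma=(x,y)$ with $x\in T_i$ and $y\in\{1,\dots,q\}^\Lambda$. Its weight is $\mu(\sigma)=\mu(x)q^{-|\Lambda|}$, so each layer has total weight 1. For a label $a$, let
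$$Z(x,a)=\{(x,y):y(a)=1\}.$$

*Nodes.* Each site $\sigma$ carries a copy $N_\sigma=\{v_\sigma:v\in N_0\}$ of $N_0$. There are $k$ further nodes $s_1,\dots,s_k$, the *hubs*. For $x\in T_i$ and $a\in\Lambda$, let $M(x,a)$ consist of

- the hubs $s_1,\dots,s_i$, and
- all nodes at the sites in $Z(x_j(e),\pi^e_{ij}(a))$, for all $j>i$ and all chains $e$ with $x_i(e)=x$.

*Scores.* The hub $s_t$ has score 1 for the set of all nodes at sites of layers $0,\dots,t-1$. For a site $\sigma=(x,y)$, a label $a$, and a pair $(v,Q)$ with $f_0(v,Q)>0$, we set
$$f\bigl(v_\sigma,\,Q_\sigma\cup M(x,a)\bigr)=\mu(\sigma)f_0(v,Q),$$
where $Q_\sigma$ is the copy of $Q$ in $N_\sigma$. This is well defined because $M(x,a)$ is disjoint from $N_\sigma$. All other scores are 0. In particular, empty parent sets have score 0.

Since $k$, $q$ and $\Sigma$ are constant, the construction takes polynomial time. Each $N_\sigma$ induces a copy of $S^\rightarrow_{f_0}$, and every arc between different sites leads from a higher layer to a lower one. Hence $S_f^\rightarrow\in\mathcal C\oplus k$.

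Suppose that $\phi$ is satisfiable. Let $\ell$ satisfy all edges, and apply it to tuples coordinatewise. Then $\pi^e_{ij}(\ell(x_i(e)))=\ell(x_j(e))$ for all $e$ and $i<j$.

We *sacrifice* the sites in the sets $Z(x,\ell(x))$ by making their nodes sources. These sites have weight $1/q$ in each layer. At every other site $(x,y)$ we place an optimal dag for $f_0$ and add $M(x,\ell(x))$ to all its parent sets. This set contains only hubs and sacrificed nodes. Every hub takes its set of score 1.

The result is acyclic, as shown by the order

> sacrificed nodes, rest of layer 0, $s_1$, rest of layer 1, …, $s_k$, rest of layer $k$.

Therefore $\mathrm{opt}(f)\ge k+(k+1)(1-1/q)\rho$.

The other direction is the following claim, proved in the appendix.

**Claim 2.** *If $\phi$ is unsatisfiable, then $\mathrm{opt}(f)\le k+1+(2k+1)/q$.*

We divide all scores by the bound in Claim 2. As $q$ grows, the quotient of the two bounds tends to $\rho+k/(k+1)$, which proves the lemma. □

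*Proof of Theorem 3.* The class consisting of the one-node digraph is 1-hard, by the instance with $f_0(v,\emptyset)=1$. One application of Lemma 4 gives (a).

If all members of $\mathcal C$ have cycle rank at most $r$, then all members of $\mathcal C\oplus1$ have cycle rank at most $r+1$. Hence $w$ applications of Lemma 4, each with $k=1$ and a sufficiently small error, give (b). □

## 6. Approximation Schemes for Small Parent Sets

**Theorem 4.** *Fix $c$, $w$ and $\varepsilon>0$, and suppose that all potential parent sets have size at most $c$. Then ratio $1+\varepsilon$ can be achieved*

*(a) in polynomial time if $S_f^\rightarrow$ has directed pathwidth at most $w$, and*

*(b) in time $2^{(\log|f|)^{O(1)}}$ if $S_f^\rightarrow$ has directed treewidth at most $w$.*

Only the empty digraph is *$(b,0)$-shallow*. For $h\geq1$, a digraph is *$(b,h)$-shallow* if each of its strong components becomes $(b,h-1)$-shallow after deleting at most $b$ nodes. By induction, this property passes to subgraphs.

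**Lemma 5.** *Let $0<\varepsilon<1$ and $b,h\ge1$, and put $q=\lceil\varepsilon^{-1}\ln(h/\varepsilon)\rceil$ and $m=b(c+1)^q$. Suppose that $S_f^\rightarrow$ is $(b,h)$-shallow and all potential parent sets have size at most $c$. Then a network of score at least $(1-\varepsilon)^2\mathrm{opt}(f)$ can be found in time $|f|^{O(mh)}$.*

*Proof.* We define algorithms $\mathcal A_0,\dots,\mathcal A_h$. Algorithm $\mathcal A_0$ returns the dag without arcs. For $d\geq1$, algorithm $\mathcal A_d$ treats the strong components separately, so assume that there is only one. It tries every set $W$ of at most $m$ nodes and every acyclic choice of potential parent sets for these nodes inside $W$. It completes this choice by lifting the output of $\mathcal A_{d-1}$ on $f[N\setminus W]$, and keeps the best result. No arc enters $W$ from outside, so the result is a network. The running time of $\mathcal A_h$ is as stated.

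Let $\eta=(1-\varepsilon)^q\le\varepsilon/h$. We show by induction that on $(b,d)$-shallow instances, $\mathcal A_d$ achieves score at least $\gamma_d\,\mathrm{opt}(f)$, where $\gamma_d=(1-\varepsilon)(1-\eta)^d$. This suffices because $\gamma_h\ge(1-\varepsilon)^2$. The case $d=0$ is trivial.

For $d\ge1$, let $W_0$ be a set of at most $b$ nodes whose deletion leaves a $(b,d-1)$-shallow digraph. Let $D^*$ be an optimal network. Obtain $W_i$ from $W_{i-1}$ by adding all parents in $D^*$ of its nodes, and put $a_i=f(D^*,W_i)$. Then $|W_q|\le m$.

Suppose that $a_{i-1}\ge(1-\varepsilon)a_i$ for some $1\le i\le q$. Take $W=W_i$, let the nodes of $W_{i-1}$ keep their parents from $D^*$, and make the other nodes of $W$ sources. By $(*)$, the resulting score is at least
$$(1-\varepsilon)a_i+\gamma_{d-1}(\mathrm{opt}(f)-a_i)\ge\gamma_{d-1}\mathrm{opt}(f).$$

Otherwise $a_0\le(1-\varepsilon)^qa_q\le\eta\,\mathrm{opt}(f)$. Take $W=W_0$ and make its nodes sources. The resulting score is at least $\gamma_{d-1}(\mathrm{opt}(f)-a_0)\ge\gamma_d\,\mathrm{opt}(f)$. □

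*Proof of Theorem 4.* (a) As in the proof of Theorem 2, we lose an arbitrarily small constant fraction of the score and obtain a model of ply at most $w+1$ whose crossing components have size at most a constant $b$. The intervals of a strong component have a connected union. By Lemma 2, deleting at most $b$ of them lowers their ply. Hence the digraph is $(b,w+1)$-shallow, and Lemma 5 applies with constant $m$ and $h$.

(b) By Proposition 1(c), the digraph is $(w+1,h)$-shallow for $h=\lfloor\log_2|N|\rfloor+1$. In Lemma 5 we then have $m=h^{O(1)}$.

In both cases we apply Lemma 5 with a sufficiently small error. □

## 7. Conclusion

Exact BNSL becomes hard as soon as one node separates the directed super-structure from acyclicity. Its approximability deteriorates gradually: $k$ feedback nodes add exactly $k/(k+1)$ to the threshold, and each unit of cycle rank or directed pathwidth adds exactly $1/2$. The lower bounds concern general score functions in the non-zero representation. We do not claim them for any particular statistical score.

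Three questions remain open.

- Is $1+w/2$ also the threshold for directed treewidth $w$? The lower bound carries over, since directed treewidth never exceeds directed pathwidth.
- Can the ratios of Theorem 2 be achieved in uniform polynomial time?
- Can the scheme of Theorem 4(b) be made polynomial?

## Appendix A

*Proof of Claim 1 (Lemma 3).* A cycle that avoids $K$ stays in one cell, since arcs between cells point to the right. Each cell induces a dag in all three digraphs, so there is no such cycle. This settles $D_0$. In $D_1$ and $D_2$, arcs inside $K$ follow $\prec$. Hence a cycle $C$ must meet both $K$ and some cell. It meets only thin cells, as nodes in thick cells are sources.

Let $J$ be a thin cell. Every member of $K$ other than $z_J$ lies either to the left or to the right of $J$, and no arc leads from the right of $J$ to the left of $J$. Therefore:

(†) A directed path inside $K$ contains $z_J$ if its first node is not to the left of $J$ and its last node is not to the right of $J$.

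Suppose that $C$ is a cycle of $D_1$, and let $J$ be the leftmost cell that it meets. Then $C$ enters $N_J$ by an arc $(x,v)$ with $x\in K$. The node $x$ is not to the right of $J$, and $x\prec z_J$ by the definition of $D_1$.

Let $x'$ be the first node of the maximal subpath of $C$ inside $K$ that ends in $x$. Its predecessor on $C$ lies in $J$ or in a cell further right, so $x'$ is not to the left of $J$. By (†), the subpath contains $z_J$. Hence $z_J\preceq x$, a contradiction.

Suppose that $C$ is a cycle of $D_2$, and let $J$ be the rightmost cell that it meets. Then $C$ leaves $N_J$ by an arc $(v,x)$ with $x\in K$, and $x$ is not to the left of $J$. Since $v$ is not a source, $v\in U_J$. As $v\in P_x$, we get $x\succ z_J$.

Let $x'$ be the last node of the maximal subpath of $C$ inside $K$ that starts in $x$. Its successor on $C$ lies in $J$ or in a cell further left, so $x'$ is not to the right of $J$. By (†), the subpath contains $z_J$. Hence $x\preceq z_J$, a contradiction. □

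*Proof of Claim 2 (Lemma 4).* We first show that for all $i<j$ and all maps $\alpha:T_i\to\Lambda$ and $\beta:T_j\to\Lambda$,
$$\Pr\bigl[\pi^e_{ij}(\alpha(x_i(e)))=\beta(x_j(e))\bigr]\le\delta.\tag{‡}$$
Fix all edges of the chain except $e_j$. Then $x_i(e)$ depends only on $u_j$, and $x_j(e)$ only on $v_j$. The $j$-th coordinates of $\alpha$ and $\beta$ thus define a labeling of $U\cup V$. The event in (‡) implies that this labeling satisfies $e_j$, which has probability at most $\delta$.

Let $D$ be a dag. A hub is *active* if it has positive score in $D$. A site is *alive* if one of its nodes has positive score. The nodes at a site $\sigma$ induce a dag, so together they score at most $\mu(\sigma)\,\mathrm{opt}(f_0)\le\mu(\sigma)$.

Call a tuple $x$ *heavy* if more than a $1/q$ fraction of the sites $(x,y)$ are alive. Let $r$ be the number of active hubs, and let $m(e)$ be the number of heavy tuples among $x_0(e),\dots,x_k(e)$. Then
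$$f(D)\le r+\sum_{x\text{ heavy}}\mu(x)+\frac{k+1}q=\mathbb E[r+m(e)]+\frac{k+1}q.$$

For each heavy $x$, choose a node $n_x$ of positive score at a site $(x,y)$, and a label $\alpha(x)$ such that $M(x,\alpha(x))\subseteq\mathrm P_D(n_x)$. Define $\alpha$ arbitrarily on the other tuples. For heavy $x$, let
$$L(x)=\{a\in\Lambda:\text{no site in }Z(x,a)\text{ is alive}\}.$$
Every alive site $(x,y)$ has $y(a)\ne1$ for all $a\in L(x)$. Thus $1/q<(1-1/q)^{|L(x)|}$, which gives $|L(x)|<q\ln q<q^2$.

Call a chain $e$ *bad for* $i<j$ if $x_i(e)$ and $x_j(e)$ are heavy and some hub $s_t$ with $i<t\le j$ is active. In that case the label $a=\pi^e_{ij}(\alpha(x_i(e)))$ lies in $L(x_j(e))$. Otherwise some node $n'$ at a site in $Z(x_j(e),a)$ would have positive score, and $D$ would contain the cycle
$$s_t\to n'\to n_{x_i(e)}\to s_t.$$
Here the first arc exists because $t\le j$, the second because $n'\in M(x_i(e),\alpha(x_i(e)))$, and the third because $s_t$ is active and $i<t$.

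The lists $L(x)$ in layer $j$ can be covered by $q^2$ maps $\beta$. By (‡), a chain is therefore bad for a given pair $i<j$ with probability at most $q^2\delta$. There are at most $k^2$ pairs, so it is bad for some pair with probability at most $1/q$.

Consider a chain that is bad for no pair, with heavy tuples in layers $i_1<\dots<i_m$. Then the hubs $s_{i_2},\dots,s_{i_m}$ are inactive, so $r+m(e)\le k+1$. For every chain, $r+m(e)\le2k+1$. Hence $\mathbb E[r+m(e)]\le k+1+k/q$, and the claim follows. □
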